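\documentclass[pre,onecolumn,floatfix]{revtex4}
\usepackage{amssymb,amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Cantor}{\mathcal{C}}
\newcommand{\Proc}{\mathcal{P}}
\newcommand{\Gen}{\mathbb{G}}
\newcommand{\mix}{\operatorname{mix}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\pf}{\smallskip\noindent{\em Proof.} }
\newcommand{\done}{\hfill$\Box$\medskip}

\begin{document}

\title{Observational Equivalence of Countable-State Hidden Sources\\
Is a Complete Analytic Equivalence Relation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ay and Crutchfield reduce a hidden Markov generator to a minimal one that
produces the same set of processes, and they expected minimal generators to be
unique up to isomorphism. Here we show how far such a reduction can be
improved. For generators with countably many states and two output symbols,
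producing exactly the same set of processes is a complete analytic equivalence
relation. This holds already for minimal, irreducible, uniformly ergodic
generators whose stationary output is a fair coin. We deduce that no Borel
procedure that returns equivalent minimal generators on standard Borel state
spaces can always send equivalent inputs to isomorphic outputs. Over a countable
alphabet we also construct a single generator such that each of its minimal
standard Borel substitutes yields continuum many nonisomorphic substitutes by a
renaming of output symbols. A normal form for countable-state binary generators
does exist if the set of processes is finite-dimensional, or if analytic state
spaces are allowed.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A model of a hidden source usually has more internal structure than its output
requires, and one would like a procedure that removes the excess. The best
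outcome would be a \emph{normal form}: two models that cannot be told apart
from the outside would be reduced to the same model. The structure that
survived could then be attributed to the source, independently of the modeler.

For finite models this can be arranged. Several smallest models may exist, but
a convention will choose among them. We show that once countably many states
are allowed, no Borel convention works. The cause is that observational
equivalence is then as complicated as any analytic equivalence relation,
whereas isomorphism of minimal models is not.

\subsection{Background}

Ay and Crutchfield \cite{AC} model a source by a Markov kernel $T$, called a
\emph{generator}, which takes an internal state to a new state and an output
symbol. Each initial distribution $\mu$ gives an output process $G_T(\mu)$.
Their Problem 2.4 asks for a substitute for $T$ that has the same set
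${\rm im}(G_T)$ of processes and is minimal in a sense to be chosen. Their
Theorem 4.5 answers it by an internal-event reduction followed by an
internal-state reduction. They close with the expectation that minimal
generators will prove unique up to isomorphism.

We ask whether \emph{any} improvement of their reduction can achieve uniqueness
in the setting of that problem. The answer has four parts.
\begin{enumerate}
\item For binary generators with countably many states, inclusion between the
sets ${\rm im}(G_T)$ is a complete analytic quasi-order, and equality is a
complete analytic equivalence relation. The generators in the lower bound are
minimal, mix exponentially fast, and emit a fair coin in equilibrium
(Theorem 4.1 and Corollary 4.2).
\item No Borel reduction of these generators to minimal standard Borel
generators is unique up to isomorphism. For one family of inputs, every such
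reduction splits each equivalence class into continuum many isomorphism types
(Theorem 5.4).
\item Over a countable alphabet there is one generator that defeats every
stronger notion of minimality for standard Borel generators, measurable or not,
provided that the notion ignores the names of the output symbols (Theorem 5.5).
\item A normal form for countable binary generators exists if ${\rm im}(G_T)$
is finite-dimensional, or if the reduced state space may be an analytic set
(Proposition 5.6).
\end{enumerate}

\subsection{Related Work}

The finite case is classical. States that behave as mixtures of other states
can be eliminated, which leaves one state for each vertex of a polytope. The
remaining transition probabilities need not be unique \cite{Bacon,Even,Paz}.
Continuous families of small generators of one stationary process are also
known \cite{Ellison}. Such examples refute uniqueness for particular notions of
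minimality. They leave open whether an additional rule restores it, and for
finite generators one can simply take the transition probabilities of least
Euclidean norm.

Uniqueness does hold for predictive models of a single process. This is the
idea behind Knight's prediction process \cite{Knight} and the
$\epsilon$-machine \cite{SC}. Travers and Crutchfield \cite{TC} prove that a
finite, irreducible, unifilar generator with probabilistically distinct states
is determined by its stationary output.

The closest lower bounds known to us concern nondeterministic systems.
S\'anchez Terraf \cite{ST} showed that bisimilarity of countable labelled
transition systems is complete analytic as a \emph{set} of pairs. As an
\emph{equivalence relation} it is classifiable by countable structures
\cite{MST}. The relation studied here involves no nondeterminism, and yet it is
strictly harder under Borel reducibility. It has the same complexity as
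bi-embeddability of countable graphs \cite{LR} and isomorphism of separable
Banach spaces \cite{FLR}.

Several of our tools are borrowed. As in Ref.~\cite{LR}, we start from a tree
that represents an analytic quasi-order. The comparison of two marginals in
Theorem 3.1 is the easy direction of Strassen's theorem on stochastic order
\cite{Strassen}. Lemma 5.1 adapts the testing and logical characterizations of
probabilistic bisimulation \cite{DEP,BMOW}. The main new step is the coding of
a quasi-order by countable mixtures.

\subsection{Outline}

Section \ref{sec:gen} fixes terminology, states the problem, and gives the
upper bound. Section \ref{sec:mix} contains the coding, which involves no
dynamics. Section \ref{sec:coin} realizes it by generators. Section
\ref{sec:red} derives the obstructions to reduction and shows where they stop.
We end by discussing their scope.

\section{Generators and Their Processes}
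\label{sec:gen}

Let $\N=\{1,2,\dots\}$. The output alphabet $\Delta$ is countable, and it is
$\{0,1\}$ unless we say otherwise. A \emph{process} is a probability measure on
$\Delta^\N$, and $\Proc$ is the space of processes with the weak topology. We
write $P[w]$ for the probability that the output begins with the word $w$. If
$P[a]>0$ for a symbol $a$, the conditioned process $\tau_aP$ is given by
$(\tau_aP)[w]=P[aw]/P[a]$.

A \emph{generator} is a Markov kernel $T$ from a measurable space $Q$ to
$Q\times\Delta$. Put $T^a(q,A)=T(q,A\times\{a\})$. The process $P_q$ of a state
$q$ is determined by the recursion
\begin{equation}\label{rec}
 P_q[aw]=\int_Q P_{q'}[w]\;T^a(q,dq') ~.
\end{equation}
Set $G_T(\mu)=\int P_q\,\mu(dq)$ and $K(T)={\rm im}(G_T)$. We call $T$ and $T'$
\emph{(observationally) equivalent}, and write $T\equiv T'$, if $K(T)=K(T')$.

For a bounded set $V$ of vectors or measures, $\mix V$ denotes the set of
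countable mixtures $\sum_j p_jv_j$, where $v_j\in V$, $p_j\ge0$, and
$\sum_jp_j=1$. Note that $\mix\mix V=\mix V$. If $Q$ is countable and discrete,
then $K(T)=\mix\{P_q:q\in Q\}$.

\head{Definition 2.1.} A measurable map $f:Q\to Q'$ is
\emph{transition-preserving} if $T'^a(f(q),A)=T^a(q,f^{-1}(A))$ for all $q$,
$a$, and measurable $A$. An \emph{isomorphism} is a transition-preserving
bijection with measurable inverse; it leaves the output symbols fixed. The
generator $T$ is \emph{minimal} if every transition-preserving map from $T$ to
an equivalent generator is injective.

\medskip
This is the minimality of Theorem 4.5 in Ref.~\cite{AC}. By Eq.~(\ref{rec}), a
transition-preserving map satisfies $P_{f(q)}=P_q$. Hence $T$ is minimal
whenever it has \emph{distinct states}, meaning that $q\mapsto P_q$ is
injective. A generator is \emph{unifilar} if the current state and the emitted
symbol determine the next state. Most of our generators will have processes as
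their states.

\head{Lemma 2.2.} {\em Let $Q\subseteq\Proc$ carry the relative Borel
$\sigma$-algebra, and let $T$ be a generator on $Q$ such that
\[
 \int_Q P'[w]\;T^a(P,dP')=P[aw]\qquad\text{for all }P\in Q,\ a,\ w ~.
\]
Then each state $P$ generates the process $P$. In particular, $T$ has distinct
states and is minimal.}

\pf Use Eq.~(\ref{rec}) and induction on the length of the word. \done

If $Q$ is closed under conditioning, the lemma applies to the unifilar
generator $U_Q$ that emits $a$ with probability $P[a]$ and then moves from $P$
to $\tau_aP$.

To compare classification problems we need some descriptive set theory. A
subset of a standard Borel space is \emph{analytic} if it is the image of a
standard Borel space under a Borel map, and \emph{coanalytic} if its complement
is analytic. A relation $R$ is \emph{Borel reducible} to $R'$ if some Borel map
$f$ satisfies $xRy\Leftrightarrow f(x)R'f(y)$. A \emph{quasi-order} is a
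reflexive and transitive relation. An analytic quasi-order is \emph{complete}
if every analytic quasi-order is Borel reducible to it, and likewise for
equivalence relations. We use the following standard facts \cite{Kechris}.
\begin{itemize}
\item Analytic sets are universally measurable. A set that is both analytic and
coanalytic is Borel (Souslin).
\item A countable-to-one Borel map between standard Borel spaces has Borel
image (Lusin--Novikov).
\item A Borel map between standard Borel spaces has a universally measurable
right inverse on its image (Jankov--von Neumann). So every probability measure
on the image lifts to the domain.
\item A coanalytic equivalence relation on a Polish space has either countably
many or continuum many classes (Silver \cite{Silver}).
\end{itemize}

Let $\Gen$ be the set of binary generators with state set $\N$. It is a Borel
subset of $[0,1]^{\N\times\N\times\{0,1\}}$. A reduction procedure should be
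free to return uncountable state spaces as well, so we describe its outputs as
follows.

\head{Definition 2.3.} A \emph{Borel family} $(N_x)_{x\in C}$ of generators,
indexed by a standard Borel space $C$, is given by one generator on a standard
Borel space $\mathbf{Q}$ and a Borel surjection $\pi:\mathbf{Q}\to C$ such that
the transition from each state stays in its fiber of $\pi$ with probability
one. The member $N_x$ is the restriction to $\pi^{-1}(x)$.

\medskip
For example, any Borel map $C\to\Gen$ defines a Borel family.

\head{Proposition 2.4.} {\em The relations $K(T)\subseteq K(T')$ and
$T\equiv T'$ are analytic on $\Gen$.}

\pf The inclusion holds if and only if there is a stochastic matrix $M$ with
$P_n[w]=\sum_m M_{nm}P'_m[w]$ for all $n$ and $w$. These equations define a
Borel set of triples $(T,T',M)$. Equivalence is the conjunction of two
inclusions. \done

\noindent{\bf Problem Statement 2.5:} {\em Is there a Borel family
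$(N_T)_{T\in\Gen}$ of minimal generators with $N_T\equiv T$ such that $N_T$ and
$N_{T'}$ are isomorphic whenever $T\equiv T'$?}

\section{Quasi-Orders as Mixtures}
\label{sec:mix}

Let $R$ be an analytic quasi-order on the Cantor space $\Cantor=\{0,1\}^\N$.
Write $x|n$ for the prefix of $x$ of length $n\ge0$. By the tree representation
of analytic sets \cite{Kechris}, there is a set $S$ of triples $s=(u,u',g)$,
closed under taking prefixes, such that
\begin{equation}\label{tree}
 xRy\quad\Longleftrightarrow\quad
 \exists\gamma\in\N^\N\ \ \forall n\ge0:\ (x|n,\,y|n,\,\gamma|n)\in S ~.
\end{equation}
Here $u$ and $u'$ are binary words, $g$ is a word over $\N$, and all three have
the same length $|s|$. Let $s^-$ be the parent of $s$, and let $[S]$ be the set
of infinite branches $(x,y,\gamma)$ of $S$.

Let $I$ be the disjoint union of a point $*$, the set of binary words, and $S$.
This is a countable set. In $\ell^1(I)$, with unit vectors $e_i$, define
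\begin{align*}
 d_x&=\sum_{n\ge0}2^{-n-1}e_{x|n} && (x\in\Cantor)~,\\
 c_s&=e_u-e_{u'}+e_s-2e_{s^-} && (s=(u,u',g)\in S)~,\\
 m_{x,k}&=(1-2^{-k})\,e_*+2^{-k-1}d_x && (x\in\Cantor,\ k\ge1)~.
\end{align*}
The term $e_{s^-}$ is omitted at the root. Finally, put
\begin{equation}\label{V}
 V_x=\{0\}\cup\{e_u:u\text{ a binary word}\}\cup\{c_s:s\in S\}
 \cup\{m_{x,k}:k\ge1\} ~.
\end{equation}
All these vectors have their coordinates in $[-2,2]$, and only the $m_{x,k}$
depend on $x$.

The idea is as follows. A mixture from $V_y$ that has a positive
$*$-coordinate must contain a positive amount of $d_y$. That amount can be
made arbitrarily small, but it can be removed only by the vectors $c_s$. These
move mass from a point to its $R$-predecessors.

\head{Theorem (Coding by Mixtures) 3.1.} {\em For all $x,y\in\Cantor$,
\[
 xRy\quad\Longleftrightarrow\quad \mix V_x\subseteq\mix V_y ~.
\]}

\pf We treat the two implications in turn.
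\begin{enumerate}
\item Suppose that $xRy$. Choose $\gamma$ as in Eq.~(\ref{tree}), and put
$s_n=(x|n,y|n,\gamma|n)$. In the mixture $\sum_{n\ge0}2^{-n-1}c_{s_n}$ the
coefficient of $e_{s_n}$ is $2^{-n-1}-2\cdot2^{-n-2}=0$. So this mixture equals
$d_x-d_y$, and $d_x-d_y\in\mix V_y$. Also $d_x\in\mix V_y$, since $d_x$ is a
mixture of the $e_u$.

Fix $k$, and set $t=2^{-k-1}$ and $\lambda=(1-2t)/(1-t)$. Then
$m_{x,k}=(1-2t)e_*+td_x$ and $m_{y,k+1}=(1-t)e_*+\frac t2d_y$, so that
\[
 m_{x,k}=\lambda\,m_{y,k+1}+\frac{\lambda t}{2}\,(d_x-d_y)
 +\Big(t-\frac{\lambda t}{2}\Big)\,d_x+(1-\lambda-t)\cdot0 ~.
\]
The four weights sum to one. They are nonnegative because $0<\lambda<1$ and
$1-\lambda=t/(1-t)\ge t$. Thus $V_x\subseteq\mix V_y$.

\item Suppose that $m_{x,1}\in\mix V_y$. Then
\begin{equation}\label{rep}
 \tfrac12e_*+\tfrac14d_x=\sum_kp_k\,m_{y,k}+\sum_up'_u\,e_u+\sum_sr_s\,c_s
\end{equation}
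with nonnegative, summable coefficients. We read off the three kinds of
coordinate.
\begin{enumerate}
\item The coordinate $*$ shows that some $p_k$ is positive. Hence
$\alpha:=\sum_k2^{-k-1}p_k>0$.
\item The coordinate $s\in S$ gives $r_s=2\sum_{s'}r_{s'}$, where $s'$ runs
over the children of $s$. So the number $2^{|s|+1}r_s$ is the sum of the
corresponding numbers for the children. By Kolmogorov's extension theorem there
is a finite Borel measure $\rho$ on $[S]$, possibly zero, that gives mass
$2^{|s|+1}r_s$ to the branches through $s$. Let $\rho_1$ and $\rho_2$ be its
first and second marginals on $\Cantor$.
\item The coordinate of a binary word $u$, multiplied by $2^{|u|+1}$, gives
\[
 \tfrac14\delta_x[u]=\alpha\,\delta_y[u]+2^{|u|+1}p'_u+\rho_1[u]-\rho_2[u] ~.
\]
\end{enumerate}
Therefore
\begin{equation}\label{dom}
 \alpha\,\delta_y+\rho_1\;\le\;\tfrac14\delta_x+\rho_2
\end{equation}
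on cylinders. Open sets are countable disjoint unions of cylinders, so by outer
regularity Eq.~(\ref{dom}) holds on all universally measurable sets.

Apply it to the analytic set $D=\{z:zRy\}$, which contains $y$. Every branch
$(z,z',\gamma)\in[S]$ satisfies $zRz'$, so by transitivity $z'\in D$ implies
$z\in D$. Hence $\rho_2(D)\le\rho_1(D)<\infty$. Equation (\ref{dom}) now yields
$\frac14\delta_x(D)\ge\alpha>0$, which says that $xRy$. \done
\end{enumerate}

\section{Generators of a Fair Coin}
\label{sec:coin}

We next place the sets $V_x$ in the transient behavior of generators whose
long-run behavior is as simple as possible.

\head{Theorem (Realization) 4.1.} {\em Let $R$ be an analytic quasi-order on
$\Cantor$, and let $0<\varepsilon<1$. There is a Borel map $x\mapsto T_x$ from
$\Cantor$ to $\Gen$ such that
\begin{equation}\label{main}
 xRy\quad\Longleftrightarrow\quad K(T_x)\subseteq K(T_y) ~,
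\end{equation}
and each $T_x$ has the following properties.
\begin{enumerate}
\item[(a)] It has distinct states, and so is minimal.
\item[(b)] Its internal chain is irreducible and has a stationary distribution.
From any initial distribution, the total variation distance to stationarity
after $n$ steps is at most $(3/4)^{\lfloor n/2\rfloor}$.
\item[(c)] Its stationary output is the fair coin process $\kappa$. Every
process in $K(T_x)$ has a density with respect to $\kappa$ with values in
$[1-\varepsilon,1+\varepsilon]$.
\end{enumerate}
There is also a Borel map $x\mapsto U_x\in\Gen$ such that $U_x\equiv T_x$ and
$U_x$ is unifilar with distinct states.}

\pf There are four steps.
\begin{enumerate}
\item \emph{The states.} For $|b|\le\varepsilon$, let $B_b$ be the process of
independent bits in which the first bit is $1$ with probability $(1+b)/2$ and
all others are fair. For a sequence $z=(z_0,z_1,\dots)$ in
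$[-\varepsilon,\varepsilon]$, let $W_z$ be the process that begins with $0^i1$
with probability $2^{-i-1}$, $i\ge0$, and then continues as $B_{z_i}$.

The maps $b\mapsto B_b$ and $z\mapsto W_z$ preserve countable mixtures, and
$B_0=W_0=\kappa$. All these processes have densities in
$[1-\varepsilon,1+\varepsilon]$ with respect to $\kappa$. If $\theta$ is the
left shift on sequences, then
\begin{equation}\label{cond}
 \tau_0W_z=W_{\theta z}~,\qquad \tau_1W_z=B_{z_0}~,\qquad
 \tau_0B_b=\tau_1B_b=\kappa ~.
\end{equation}
Moreover, $z$ can be recovered from $W_z$:
\begin{equation}\label{recover}
 z_i=2^{i+1}\big(W_z[0^i11]-W_z[0^i10]\big) ~.
\end{equation}
Identify $I$ with $\N$. For $v\in[-2,2]^\N$ put
$\hat v=\varepsilon\,(1,v_1/4,v_2/4,\dots)$, and define
\[
 Q_x=\big\{W_z,\ B_{z_0}\ :\ z=\pm\theta^i\hat v,\ v\in V_x,\ i\ge0\big\} ~.
\]
This set of processes is countably infinite. It contains $\kappa$ because
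$0\in V_x$, and it is closed under conditioning by Eq.~(\ref{cond}).

\item \emph{The transitions.} Let $U_x=U_{Q_x}$. List $V_x$ as
$v^1,v^2,\dots$, using an ordering of the indices in Eq.~(\ref{V}) that does
not depend on $x$. We obtain $T_x$ from $U_x$ by changing only the transition
out of $\kappa$. From that state, $T_x$ emits a fair bit and independently
draws the next state from
\[
 \tfrac12\,\delta_\kappa+\sum_{j\ge1}2^{-j-2}
 \big(\delta_{W_{\hat v^j}}+\delta_{W_{-\hat v^j}}\big) ~.
\]
Since $(W_z+W_{-z})/2=\kappa$, this distribution has barycenter $\kappa$. So
Lemma 2.2 applies to $T_x$ as well as to $U_x$. It gives (a) and
$K(T_x)=K(U_x)=\mix Q_x$, and hence also the density bound in (c).

The definition of $Q_x$ lists it by a sequence of continuous functions of $x$.
Deleting repetitions gives a Borel enumeration by $\N$. In that enumeration
every transition probability is a countable sum of Borel functions of $x$.
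Thus $x\mapsto T_x$ and $x\mapsto U_x$ are Borel maps into $\Gen$.

\item \emph{Ergodicity.} Under $T_x$, every state moves to a state of the form
$B_b$ with probability at least $1/2$. Every state $B_b$, including
$B_0=\kappa$, moves to $\kappa$ with probability at least $1/2$. So from any
state the chain is at $\kappa$ after two steps with probability at least
$1/4$. This is Doeblin's condition, which gives the stationary distribution and
the rate in (b). By Eq.~(\ref{cond}) every state can be reached from $\kappa$,
so the chain is irreducible.

Let $\mu_n$ be the distribution of the state after $n$ steps from $\kappa$.
Then $G_{T_x}(\mu_n)$ is the fair coin with its first $n$ bits deleted, which
is again $\kappa$. Since $\mu_n$ converges to the stationary distribution in
total variation, the stationary output is $\kappa$.

\item \emph{The order.} If $xRy$, then $V_x\subseteq\mix V_y$ by Theorem 3.1.
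Each of the maps $v\mapsto W_{\pm\theta^i\hat v}$ and
$v\mapsto B_{\pm\hat v_i}$ preserves countable mixtures. Hence
$Q_x\subseteq\mix Q_y$.

Conversely, suppose that $Q_x\subseteq\mix Q_y$, and let
$\varphi(P)=2(P[11]-P[10])$. Then $\varphi(W_z)=z_0$ and $\varphi(B_b)=0$. So
$\varphi\le\varepsilon$ on $Q_y$, with equality only at the processes
$W_{\hat v'}$ with $v'\in V_y$. For $v\in V_x$ we have
$\varphi(W_{\hat v})=\varepsilon$, and therefore $W_{\hat v}$ is a mixture of
those processes alone. By Eq.~(\ref{recover}), $v\in\mix V_y$. Theorem 3.1
gives $xRy$. \done
\end{enumerate}

\noindent{\bf Corollary 4.2.} {\em On $\Gen$, inclusion of process sets is a
complete analytic quasi-order, and $\equiv$ is a complete analytic equivalence
relation. In particular, $\equiv$ is not Borel reducible to the orbit relation
of any Borel action of a Polish group, such as isomorphism of countable
structures.}

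\pf Any analytic quasi-order can be transported to $\Cantor$ by a Borel
injection, and adding the diagonal makes it a quasi-order there. Completeness
then follows from Proposition 2.4 and Theorem 4.1. If $R$ is an equivalence
relation, Eq.~(\ref{main}) gives $xRy\Leftrightarrow T_x\equiv T_y$. Finally,
the orbits of a Borel action of a Polish group are Borel sets \cite{Kechris},
whereas an analytic equivalence relation can have a class that is not Borel.
\done

\section{Obstructions to Reduction}
\label{sec:red}

It remains to show that minimal generators, even on uncountable spaces, are too
easy to compare to serve as invariants for $\equiv$. Until Theorem 5.4 the
alphabet may be any countable set.

Following Ref.~\cite{BMOW}, consider the countable set $\mathbb{T}$ of
\emph{tests} built from the symbol $\mathbf{1}$ by forming products $t\cdot t'$
and prefixes $a.t$, $a\in\Delta$. For a generator $T$, define
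$\beta:Q\to[0,1]^{\mathbb{T}}$ by
\[
 \beta_{\mathbf{1}}=1~,\qquad \beta_{t\cdot t'}=\beta_t\,\beta_{t'}~,\qquad
 \beta_{a.t}(q)=\int_Q\beta_t(q')\;T^a(q,dq') ~,
\]
and write $X(T)=\beta(Q)$.

\head{Lemma 5.1.} {\em Let $T$ and $T'$ be generators on standard Borel spaces.
\begin{enumerate}
\item[(a)] If $T$ and $T'$ are isomorphic, then $X(T)=X(T')$.
\item[(b)] If $X(T)=X(T')$, then $T\equiv T'$.
\item[(c)] If $T$ is minimal, then $\beta$ is injective.
\end{enumerate}}

\pf By induction on tests, $\beta$ is Borel and is preserved by
transition-preserving maps. This gives (a).

Let $\eta_q^a$ be the image of $T^a(q,\cdot)$ under $\beta$. It is a finite
measure on the compact cube $[0,1]^{\mathbb{T}}$, and each of its moments is a
coordinate of $\beta(q)$:
\[
 \int\xi_{t_1}\cdots\xi_{t_n}\;\eta^a_q(d\xi)=\beta_{a.(t_1\cdots t_n)}(q) ~.
\]
For $n=0$ the product of tests is read as $\mathbf{1}$. By the
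Stone--Weierstrass theorem, $\eta^a_q$ is determined by the point $\beta(q)$
alone and depends on it weakly continuously. So the formula
\[
 \bar T^a\big(\beta(q),\,A\cap X(T)\big)=\eta^a_q(A)~,\qquad A\text{ Borel},
\]
defines a generator $\bar T$ on $X(T)$, and $\bar T$ is determined by the set
$X(T)$. The map $\beta$ is transition-preserving from $T$ to $\bar T$. Every
probability measure on $X(T)$ lifts to $Q$, so $\bar T\equiv T$. Both (b) and
(c) follow. \done

\noindent{\bf Example 5.2 (A Non-Borel Subgroup):} Regard $\Cantor$ as a compact
group under coordinatewise addition modulo $2$, and let $H_0$ be the countable
subgroup of finitely supported sequences. Fix a bijection between $\N$ and the
binary words. For $y\in\Cantor$, let $\chi(y)\in\Cantor$ be the indicator of
the set of prefixes of $y$. Choose an analytic set $A\subseteq\Cantor$ that is
not Borel, and let $H$ be the subgroup generated by $H_0$ and $\chi(A)$.

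The group $H$ is analytic. If $y\notin A$, the support of each element of $H$
contains only finitely many prefixes of $y$. Thus $\chi^{-1}(H)=A$. Since
$\chi$ is continuous, $H$ is not Borel. We write $E_H$ for the analytic
equivalence relation $x+y\in H$. \done

\noindent{\bf Proposition 5.3.} {\em Let $C\subseteq\Cantor$ be Borel, and let
$(N_x)_{x\in C}$ be a Borel family in which each member is minimal or has
countably many states. Suppose that $N_x\equiv N_y$ if and only if $x+y\in H$.
\begin{enumerate}
\item[(a)] If $C=\Cantor$, then the members indexed by any one coset of $H$
have continuum many isomorphism types.
\item[(b)] If $C$ has positive Haar measure, then some two members are
equivalent but not isomorphic.
\end{enumerate}}

\pf Transitions preserve fibers, so $\beta$ may be computed in the total space
$\mathbf{Q}$. By the hypothesis and Lemma 5.1(c), the Borel map
$q\mapsto(\pi(q),\beta(q))$ is countable-to-one. Its image $\Gamma$ is
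therefore Borel. Write $xFy$ if $X(N_x)=X(N_y)$. Then
\[
 xFy\quad\Longleftrightarrow\quad
 \forall\xi\ \big[(x,\xi)\in\Gamma\Leftrightarrow(y,\xi)\in\Gamma\big] ~,
\]
so $F$ is a coanalytic equivalence relation. By Lemma 5.1, isomorphism implies
$F$, and $F\subseteq E_H$.
\begin{enumerate}
\item[(a)] Each coset of $H$ is a union of $F$-classes. If there were only
countably many, the coset would be coanalytic as well as analytic, and $H$
would be Borel. Now pull $F$ back along a continuous surjection from $\N^\N$
onto the coset. Silver's theorem gives continuum many $F$-classes in the coset.

\item[(b)] Suppose that equivalent members are always isomorphic. Then
$E_H\cap C^2=F$ is analytic and coanalytic, and so Borel. The set $C^*=C+H_0$
has full measure by Kolmogorov's zero--one law. The relation
$E^*=E_H\cap(C^*)^2$ is the union of the translates of $F$ by $H_0\times H_0$,
so it is Borel too. For each $h\in\Cantor$, almost every $x$ has both $x$ and
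$x+h$ in $C^*$. Hence
\[
 h\in H\quad\Longleftrightarrow\quad (x,x+h)\in E^*\text{ for almost every }x ~.
\]
The measure of a section of a Borel set is a Borel function of the parameter.
So $H$ is Borel, a contradiction. \done
\end{enumerate}

\noindent{\bf Theorem (Solution of Problem 2.5) 5.4.} {\em There is a Borel map
$x\mapsto T_x$ from $\Cantor$ to $\Gen$, whose values have properties (a)--(c)
of Theorem 4.1, for which the following holds. Let $C\subseteq\Cantor$ be a
Borel set of positive Haar measure. Let $(N_x)_{x\in C}$ be a Borel family with
$N_x\equiv T_x$, in which each member is minimal or has countably many states.
Then there are $x,y\in C$ such that $T_x\equiv T_y$ while $N_x$ and $N_y$ are
not isomorphic. If $C=\Cantor$, then for every $x$ the generators $N_y$ with
$T_y\equiv T_x$ have continuum many isomorphism types. In particular, Problem
2.5 has a negative answer.}

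\pf Apply Theorem 4.1 to $R=E_H$, and then Proposition 5.3. A solution of
Problem 2.5 would pull back along $x\mapsto T_x$ to a Borel family over
$\Cantor$ in which equivalent members are isomorphic. \done

The theorem also excludes universally measurable normal forms $\Gen\to\Gen$,
since the composition of such a map with $x\mapsto T_x$ is Borel on a Borel set
of full measure. Nor does it help to let isomorphisms exchange the two output
symbols. Every $P\in K(T_x)$ satisfies $P[00]=P[01]$, and some $P\in K(T_y)$
has $P[11]\ne P[10]$, so the exchange never carries $K(T_y)$ to $K(T_x)$.

The axiom of choice does select one generator from each class. The next result
shows that, over a countable alphabet, any such selection must break a symmetry
of the source. For a permutation $h$ of $\Delta$, let $hN$ be the generator $N$
with each output $a$ renamed $h(a)$.

\head{Theorem (Symmetry Breaking) 5.5.} {\em There is a generator $T$, with
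countably many states and a countable alphabet, that has the following
property. If $N\equiv T$ is minimal and has a standard Borel state space, then
continuum many of the renamings $hN$ are equivalent to $T$ and pairwise
nonisomorphic.

Consequently, let $\mathcal{M}$ be any class of minimal generators on standard
Borel spaces that is closed under renaming. The members of $\mathcal{M}$
equivalent to $T$, if there are any, have at least continuum many isomorphism
types.}

\pf Represent $H$ as the projection of the branches of a tree $S_H$ of pairs
$(u,g)$. Carry out the construction of Section \ref{sec:mix} for $R=E_H$ with
the tree
\[
 S=\{(u,u',g):(u+u',g)\in S_H\} ~.
\]
The group $\Cantor$ acts on $I$ by fixing $*$ and by
$hu=u+(h|n)$ for words $u$ of length $n$, and $h(u,u',g)=(hu,hu',g)$. The
induced action on $\ell^1(I)$ satisfies $hc_s=c_{hs}$ and $hd_x=d_{x+h}$. Hence
$hV_x=V_{x+h}$.

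All orbits in $I$ are finite, so there is an invariant probability vector
$(\omega_i)_{i\in I}$ with positive entries. Let $\Delta=I\times\{+1,-1\}$,
with $\Cantor$ acting on the first factor. For $v\in[-2,2]^I$ define a
distribution on $\Delta$ by
\begin{equation}\label{pv}
 p_v(i,\pm1)=\tfrac12\,\omega_i\,(1\pm v_i/4) ~.
\end{equation}
The map $v\mapsto p_v$ is injective and preserves countable mixtures. Renaming
by $h$ turns $p_v$ into $p_{hv}$.

Let $L_x$ be the generator on $V_x$ that emits a symbol with law $p_v$ from the
state $v$ and then moves to the zero vector. Its processes are the products
$p_v\otimes p_0\otimes p_0\otimes\cdots$ with $v\in\mix V_x$. By Theorem 3.1,
$L_x\equiv L_y$ if and only if $x+y\in H$.

Take $T=L_o$, where $o$ is the zero of $\Cantor$. If $N\equiv T$, then
$hN\equiv hT\equiv L_h$ for every $h\in\Cantor$. Renaming preserves minimality.
The generators $hN$ form a Borel family over $\Cantor$, because
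$h\mapsto h(a)$ is locally constant for each $a$. Proposition 5.3(a), applied
to the coset $H$ itself, completes the proof. \done

We finish by showing that the examples in Theorem 5.4 have to be
infinite-dimensional, and that the theorem fails for analytic state spaces.

\head{Proposition 5.6.} {\em
\begin{enumerate}
\item[(a)] The set of $T\in\Gen$ for which $K(T)$ is finite-dimensional is
Borel. On this set there is a Borel family of countable unifilar generators
$N_T\equiv T$ with distinct states, such that $N_T$ depends only on $K(T)$.
\item[(b)] For every $T\in\Gen$, the generator $U_{K(T)}$ is minimal, is
equivalent to $T$, and has an analytic state space.
\end{enumerate}}

\pf By Eq.~(\ref{rec}), $K=K(T)$ is closed under conditioning. Let
$P_1,P_2,\dots$ be the processes of the states.
\begin{enumerate}
\item[(a)] Finite dimension means that all minors of some order of the matrix
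$(P_n[w])$ vanish, which is a Borel condition. In finite dimension, a countable
mixture with positive weights lies in the relative interior of the convex hull
of its components, since a supporting hyperplane through it must contain them
all. In particular, $K=\conv\{P_n\}$.

For a finite nonempty $J\subset\N$, let $P_J$ be the average of the $P_n$ with
$n\in J$, and let $F_J$ be the smallest face of $K$ containing $P_J$. Each
nonempty face of $K$ is some $F_J$, as one sees by writing a point of its
relative interior as a finite mixture of the $P_n$. The face $F_J$ is the
convex hull of the $P_n$ that it contains, and
\[
 P_n\in F_J\quad\Longleftrightarrow\quad\exists j,m\in\N:\
 P_J+(P_J-P_n)/j\in\conv\{P_1,\dots,P_m\} ~.
\]
This condition is Borel in $T$. So the closure $\bar F_J$ is a Borel function
of $T$ with values in the compact subsets of $\Proc$.

By the Kuratowski--Ryll-Nardzewski theorem \cite{Kechris}, there are Borel maps
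$f_1,f_2,\dots$ that select a dense sequence from each nonempty compact subset
of $\Proc$. For a nonempty face $F$, consider the points
\[
 \Big(1-\frac1j\Big)f_i(\bar F)+\frac1j\sum_{l\ge1}2^{-l}f_l(\bar F)~,
 \qquad i,j\in\N ~.
\]
They are dense in $\bar F$ and lie in its relative interior, which is also the
relative interior of $F$. Their convex hull is therefore this relative
interior.

Collect these points over all nonempty faces, and close the resulting set under
conditioning. This gives a countable set $Q(K)\subseteq K$ that depends only on
$K$. Since $K$ is the union of the relative interiors of its faces,
$\mix Q(K)=K$. The set $Q(K)$ is listed by countably many Borel functions of
$T$ with Borel domains. Hence $N_T=U_{Q(K)}$ is the required family.

\item[(b)] The set $K$ is the image of the Polish space of probability vectors
on $\N$ under the continuous map $G_T$, so it is analytic. By Lemma 2.2, $U_K$
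is minimal and generates exactly the barycenters of probability measures on
$K$. These include all points of $K$. Conversely, a probability measure on $K$
lifts to one on the probability vectors. If $\mu$ is the mean of the lift, then
the barycenter is $G_T(\mu)\in K$. \done
\end{enumerate}

\section{Discussion}

The argument rests on a difference of quantifiers. Two generators are
equivalent when \emph{there exist} mixing weights that express the states of
each through those of the other. Two minimal generators are compared by asking
whether \emph{every} pattern of test values occurs in both or in neither. A
Borel normal form would give equivalence both descriptions and so make it a
Borel relation. Theorem 4.1 shows that it is not one.

Three restrictions should be kept in mind. First, we preserve the whole set of
processes, as Problem 2.4 of Ref.~\cite{AC} requires. If only one process has
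to be retained, its conditioned processes form a canonical countable generator.
Second, equivalence is exact. For a fixed quasi-order, the $\ell^1$-closure of
$\mix V_x$ is the closed convex hull of $0$, $e_*$, the $e_u$, and the $c_s$,
whatever $x$ is. So the sets $K(T_x)$ all have the same closure in total
variation, and our lower bound says nothing about approximate equivalence.
Third, Theorem 4.1 provides generators with distinct states that are either
irreducible or unifilar. We make no claim about generators with all three
properties.

\section{Application Areas}

Theorem 3.1 can be read as a statement about channels. A channel with countable
input and output alphabets is an infinite stochastic matrix. One channel $A$
can be simulated by randomizing the input of another channel $B$ when $A=MB$
for a stochastic matrix $M$. Take the distributions $p_v$, $v\in V_x$, of
Eq.~(\ref{pv}) as rows, with any positive probability vector $\omega$. The
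theorem then shows that this simulation order is a complete analytic
quasi-order.

In the verification of probabilistic systems, two countable labelled Markov
chains with given initial distributions are compared by countably many word
probabilities. By Corollary 4.2, once the initial distributions are left free,
no countable list of Borel quantities characterizes equivalence.

\section{Conclusion}

The reduction of Ay and Crutchfield can be improved to a Borel normal form for
countable binary generators whose processes span a finite-dimensional space.
Without that restriction it cannot, as long as the reduced generators are
minimal and have standard Borel state spaces. One can recover uniqueness by
making every generated process a state, but the result is in general an
uncountable model of a countable source. The obstruction is already present
among rapidly mixing generators of a fair coin.

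\end{document}
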